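# Equilibrium Drift of Multi-cluster Games in Open Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how far the Nash equilibrium (NE) of an open multi-cluster game moves, on average, per arrival or departure. The game is strongly monotone and Lipschitz, with condition number $\kappa\ge2$, for every combination of cluster compositions, and newcomers have bounded gradients at a baseline profile. No cluster changes more than $r\ge2$ times in any $\tau>r$ consecutive events, and there are at least $70\tau/r$ clusters. We prove that the worst average shift, relative to the a priori bound on the NE, is $\exp(-\Theta(\kappa^{-1}\log_r\tau))$ up to absolute constant factors. For fixed $\kappa$, it vanishes exactly when $r=\tau^{o(1)}$. When whole clusters enter and leave, we find the exact base. For fixed $\kappa$, as $r$ and $\log_r\tau$ grow, the relative shift is $\rho^{(1+o(1))\log_r\tau}$, where $\rho=\sqrt{(\kappa-1)/(\kappa+1)}$ in general and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for potential games. The lower bounds come from explicit quadratic games and limit the tracking accuracy of every algorithm that pauses during arrivals and departures.

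*Keywords:* Multi-cluster games, open networks, equilibrium drift, lower bounds, variable number of clusters.

## 1. INTRODUCTION

A multi-cluster game describes players who cooperate within groups and compete across groups, as the subsidiaries of rival enterprises do (Meng and Li, 2023). In an open network, players come and go, and each such event moves the Nash equilibrium (NE). An algorithm can then only track the NE, with an error that depends on the size of these moves.

Sun et al. (2026) studied this problem with random arrivals and departures. They charge every event a shift of order $mM/\mu$, where $m$ is the number of clusters, $M$ bounds the newcomers' gradients at the baseline NE, and $\mu$ is the monotonicity constant. Their tracking radius is proportional to this charge, and they leave a variable number of clusters to future work. Lei et al. (2026) let whole clusters enter and leave, and also bound the error one event at a time. Hendrickx and Rabbat (2020) bound the effect of a single replacement on a minimizer, while Madden et al. (2020), Hadiji et al. (2024) and Deplano et al. (2025) take the drift as a given parameter. Lower bounds for open systems are known for average consensus (de Galland and Hendrickx, 2020).

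The charge is easily reduced to $2R$, where $R:=\sqrt m M/\mu$ (Lemma 1). The harder question is whether most events can cost this much when they are spread over many clusters. The closest results come from finite element theory. If clusters only enter and strategies are unconstrained, the equilibria are Galerkin solutions on nested subspaces. The squared shifts of $\tau$ events then sum to $O(\tau^{1-\varepsilon})$ for some $\varepsilon>0$. Feischl (2022) and Gantumur (2026) prove such bounds for linear problems, and Feischl and Niederkofler (2026) for nonlinear strongly monotone ones. These Galerkin bounds concern a fixed operator on nested spaces. In an open game, departing clusters destroy the nesting and new players change the operator.

This paper treats both effects. Suppose that every combination of cluster compositions gives a game with condition number $\kappa\ge2$, and that no cluster changes more than $r\ge2$ times in $\tau>r$ consecutive events. The lower bounds also require $m\ge70\tau/r$. There are three contributions.

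(1) In the model of Sun et al. (2026), the worst average shift is $R\exp(-\Theta(\kappa^{-1}\log_r\tau))$, up to absolute constant factors. Spreading the events therefore helps, but only once $\tau\ge r^{\Omega(\kappa)}$.

(2) For a variable number of clusters, the upper and lower bounds have the same base $\rho$, which is the contraction factor of Peaceman–Rachford splitting. This holds for general games and, with a smaller base, for potential games.

(3) The lower bounds carry over to the tracking error of every algorithm that pauses during events. If players are adjacent to their representatives and the representatives' graph is fixed, a simple algorithm attains the upper bounds, up to a factor depending on $\kappa$, the diameter and the event probabilities.

Section 2 gives the two models. Section 3 states the results and proves the upper bounds, Section 4 constructs the examples, and Section 5 lists what remains open.

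*Notations:* Let $[n]:=\{1,\dots,n\}$. The Euclidean and spectral norms are written $\|\cdot\|$, and $P_\Omega$ is the projection onto $\Omega$. For a finitely supported vector sequence $z=(z^t)_{t\in\mathbb Z}$, let $\|z\|_2^2:=\sum_t\|z^t\|^2$ and $(\partial_hz)^t:=z^{t+h}-z^t$.

## 2. PROBLEM FORMULATION

There are $m$ clusters. The players of cluster $i$ agree on a strategy $x_i$ in a closed convex set $\Omega_i\subset\mathbb R^{q_i}$ so as to minimize the average of their costs $f_{ij}(x)$, where $x=(x_1,\dots,x_m)\in\mathbb R^q$. The current *composition* of cluster $i$ is $\sigma_i$, and $\Sigma_i$ is the set of compositions that it ever takes. Two kinds of openness are considered.

**Model I (players join and leave).** As in Sun et al. (2026), $\sigma_i$ is a finite set of players. It always contains the permanent players, one of whom is the representative. Initially only permanent players are present, and the origin is placed at the NE of this baseline game. Set
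$$F_i^\sigma(x):=\frac1{|\sigma_i|}\sum_{j\in\sigma_i}\nabla_if_{ij}(x),\qquad \Omega_i^\sigma:=\Omega_i .$$

**Model II (clusters join and leave).** Each cluster has a fixed set of players, and $\sigma_i$ records whether it is present. We require $0\in\Omega_i$, and an absent cluster plays $0$, like a firm that produces nothing. Thus the pseudo gradient $F^\sigma=F$ is fixed, while $\Omega_i^\sigma$ is $\Omega_i$ or $\{0\}$. The game is *potential* if $F$ is a gradient.

In both models, the NE $x^*(\sigma)\in\Omega^\sigma:=\prod_i\Omega_i^\sigma$ is characterized by
$$\langle F^\sigma(x^*(\sigma)),\,x-x^*(\sigma)\rangle\ge0\qquad\forall x\in\Omega^\sigma. \tag{1}$$

**Assumption 1.** For every $\sigma\in\prod_i\Sigma_i$, the map $F^\sigma$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^q$, with $\kappa:=L/\mu\ge2$.

This makes the NE unique. Here $L$ refers to the whole pseudo gradient. All combinations of compositions are covered, as is natural when clusters change independently. Sun et al. (2026) require monotonicity only for the combinations that occur, and Remark 3 explains why more is assumed here.

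**Assumption 2.** The bound $\|\nabla_if_{ij}(0)\|\le M$ holds for every non-permanent player in Model I and for every player in Model II.

An *event* is a change of $\sigma$, and it may involve any number of clusters. Let $\sigma^t$ be the composition after $t$ events. The *shift* of event $t$ is $\delta_t:=\|x^*(\sigma^t)-x^*(\sigma^{t-1})\|$.

**Assumption 3.** For integers $2\le r<\tau$, no cluster changes more than $r$ times in any $\tau$ consecutive events.

No quiet period between events is required. Since every event changes some cluster, $\tau$ events can occur only if $m\ge\tau/r$.

For tracking, we use the protocol of Sun et al. (2026). The stages $k=1,2,\dots$ are independently of update, arrival or departure type, with positive probabilities $p_u,p_a,p_d$. An arrival or departure stage carries at most one event. The compositions up to stage $k$ are independent of the types of later stages. The error $e_k$ is the distance at stage $k$ between the NE and the profile played by the representatives. An algorithm *pauses during events* if the remaining players keep their strategies at arrival and departure stages, as they do in Sun et al. (2026).

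**Assumption 4.** The representatives form a fixed connected graph of diameter at most $D-1$, in which those of absent clusters still relay messages. In one update stage, a representative can query all players of its cluster and receive their replies.

Assumption 4 is used only in Theorem 3(a).

## 3. MAIN RESULT

The algorithm below recomputes the cluster gradients, because departures disturb the sum that gradient tracking must conserve (Lei et al., 2026).

> **Algorithm 1** (projected gradient play in epochs)
>
> *Initialization:* Representative $i$ sets $z_i=0$. It always plays $P_{\Omega_i^\sigma}[z_i]$.
>
> *Iteration:* Update stages are grouped into epochs of $D$. In the first $D-1$, the representatives flood their $z_i$. In the last, each collects its current players' gradients at $z$ and sets
> $$z_i\leftarrow P_{\Omega_i^\sigma}\big[z_i-(\mu/L^2)F_i^\sigma(z)\big].$$
> At all other stages, $z$ is unchanged.

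Three lemmas prepare the theorems. The first locates the equilibria.

**Lemma 1.** Under Assumptions 1 and 2, for all $\sigma\in\prod_i\Sigma_i$ and $\alpha>0$,
$$\|x^*(\sigma)\|\le R,\qquad \|P_{\Omega^\sigma}[-\alpha F^\sigma(0)]\|\le\alpha\mu R .$$

*Proof:* Write $F^\sigma(0)=p+g$, where $p$ is the contribution of the permanent players ($p=0$ in Model II). Then $\|g\|\le\sqrt mM=\mu R$. In Model I, each block of $p$ is a positive multiple of the baseline cluster gradient at the baseline NE. Hence $\langle p,x\rangle\ge0$ on $\Omega^\sigma$ in both models. For $x=x^*(\sigma)$, (1) gives
$$\mu\|x\|^2\le\langle F^\sigma(x)-F^\sigma(0),x\rangle\le-\langle g,x\rangle\le\mu R\|x\|.$$
The second claim follows because $P_{\Omega^\sigma}[-\alpha p]=0$ and projections are nonexpansive. ■

Now fix a window $\sigma^0,\dots,\sigma^\tau$ of $\tau$ consecutive events. Put $T:=\tau+1$ and measure the roughness of a finitely supported sequence by
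$$|z|_*:=\sup_{h\ge1}\,(hT)^{-1/4}\|\partial_hz\|_2 .$$
If $\|y^t-z^t\|\le\varepsilon$ for $0\le t\le\tau$, the triangle inequality and $T\le2\tau$ give
$$\Big(\frac1\tau\sum_{t=1}^\tau\|y^t-y^{t-1}\|^2\Big)^{1/2}\le2\varepsilon+1.2\,\tau^{-1/4}|z|_* .\tag{2}$$

We will approximate every NE in the window by $n$ steps of a convergent iteration. Each step reduces $\varepsilon$ and increases the roughness, and $n$ balances the two. This tradeoff is a classical device of nonlinear interpolation; see Tartar (1972). The next lemma is a discrete Besov-type embedding in which each coordinate has its own exceptional set.

**Lemma 2.** Let $W:\mathbb Z\to\mathbb R^m$ be finitely supported, and let $B_1,\dots,B_m\subset\mathbb Z$ each have at most $s$ elements, where $s\ge1$ is an integer. Then
$$\|W\|_B:=\Big(\sum_{i}\sum_{t\in B_i}|W_i^t|^2\Big)^{1/2}\le4.2\,(sT)^{1/4}|W|_* .$$

*Proof:* Let $(A_hV)^t:=\frac1h\sum_{l=0}^{h-1}V^{t+l}$. By Cauchy–Schwarz, $|(A_hV)_i^t|^2\le h^{-1}\sum_{l\in\mathbb Z}|V_i^l|^2$. Therefore $\|A_hV\|_B\le\sqrt{s/h}\,\|V\|_2$, and in particular $\|A_hW\|_B\to0$ as $h\to\infty$.

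The sequence $A_sW-W$ is the average of $\partial_lW$ over $0\le l<s$, and $A_{2h}W-A_hW=\frac12A_h\partial_hW$. Telescoping along $h=2^js$ yields
$$\|W\|_B\le\Big(1+\frac12\sum_{j\ge0}2^{-j/2}\,2^{j/4}\Big)(sT)^{1/4}|W|_* .$$
The bracket is less than $4.2$. ■

**Lemma 3.** Let Assumption 3 hold. Let $\Phi^\sigma$, $\sigma\in\prod_i\Sigma_i$, be $\ell$-Lipschitz maps from a Euclidean space to $\mathbb R^q$, with $\|\Phi^\sigma(0)\|\le\beta$. Suppose that block $i$ of $\Phi^\sigma$ depends on $\sigma$ only through $\sigma_i$. For $z$ supported in $\{0,\dots,\tau\}$, put $w^t:=\Phi^{\sigma^t}(z^t)$ there and $w^t:=0$ elsewhere. Then
$$|w|_*\le\Lambda\big(\ell|z|_*+\sqrt2\beta\big),\qquad\Lambda:=10r^{1/4}.$$

*Proof:* Extend $\sigma^t$ by $\sigma^0$ to the left of the window and by $\sigma^\tau$ to the right. Let $\chi$ be the indicator of the window and put $w^{\sigma,t}:=\chi^t\Phi^\sigma(z^t)$. For every $\sigma$,
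$$\|w^{\sigma,t+h}-w^{\sigma,t}\|\le\xi_h^t:=\ell\|(\partial_hz)^t\|+\beta|(\partial_h\chi)^t| .\tag{3}$$
Since $\|\partial_h\chi\|_2^2=2\min\{h,T\}\le2\sqrt{hT}$, we have $\|\xi_h\|_2\le(hT)^{1/4}E$, where $E:=\ell|z|_*+\sqrt2\beta$.

Define $W_i^t:=\max_{\sigma_i}\|w_i^{\sigma,t}\|$, where $\sigma_i$ ranges over the compositions of cluster $i$ in the window. Then
$$|W_i^{t+h}-W_i^t|\le\max_{\sigma_i}\|w_i^{\sigma,t+h}-w_i^{\sigma,t}\|.$$
For fixed $t$ and $h$, the maximizers for $i\in[m]$ together form an element of $\prod_i\Sigma_i$. So (3) gives $\|W^{t+h}-W^t\|\le\xi_h^t$, and hence $|W|_*\le E$.

Finally, write
$$w^{t+h}-w^t=\big(w^{\sigma^{t+h},t+h}-w^{\sigma^{t+h},t}\big)+\big(w^{\sigma^{t+h},t}-w^{\sigma^t,t}\big).$$
The first term is bounded by (3). Block $i$ of the second has norm at most $2W_i^t$ and vanishes outside $B_i:=\{t:\sigma_i^{t+h}\ne\sigma_i^t\}$. Each change of cluster $i$ accounts for at most $h$ elements of $B_i$, so $|B_i|\le rh$. Lemma 2 gives $\|\partial_hw\|_2\le(1+8.4r^{1/4})(hT)^{1/4}E$. ■

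From now on, $b$ is the largest power of two not exceeding $r$, so $r/2<b\le r$.

**Theorem 1.** Consider Model I with $\kappa\ge2$ and $2\le r<\tau$.

(a) Under Assumptions 1–3, the root mean square shift of any $\tau$ consecutive events is at most
$$\overline\Delta:=4R\exp\Big(-\frac{\ln\tau}{8\kappa\ln(10^5r)}\Big).$$

(b) If $m\ge70\tau/r$, there are a quadratic game with scalar strategies and an infinite sequence of one-player events, satisfying Assumptions 1–3, whose long-run mean shift is at least
$$\underline\Delta:=\frac R{51}\exp\Big(-\frac{2.2\ln\tau}{\kappa\ln b}\Big).$$

*Proof:* Part (b) is proved in Section 4. For (a), use the extragradient step (Korpelevich, 1976) with $\alpha=1/(2L)$:
$$w=P_{\Omega^\sigma}[z-\alpha F^\sigma(z)],\qquad z^+=P_{\Omega^\sigma}[z-\alpha F^\sigma(w)].$$
For $x=x^*(\sigma)$, the two projection inequalities give the standard estimate
$$\begin{aligned}\|z^+-x\|^2\le{}&\|z-x\|^2-\|z-w\|^2-\|w-z^+\|^2\\&+2\alpha\langle F^\sigma(w)-F^\sigma(z),w-z^+\rangle-2\alpha\langle F^\sigma(w),w-x\rangle\\ \le{}&\|z-x\|^2-\tfrac34\|z-w\|^2-\kappa^{-1}\|w-x\|^2 .\end{aligned}$$
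By Cauchy–Schwarz, the last two terms subtract at least $\|z-x\|^2/(\kappa+\frac43)$, and $\kappa+\frac43\le2\kappa$. Thus $\|z^+-x\|\le\gamma\|z-x\|$ with $\gamma:=e^{-1/(4\kappa)}$.

Let $z_n^t$ be the $n$-th iterate for the game $\sigma^t$, started at $0$, and let $w_n^t$ be the auxiliary point computed from it. Both are set to zero outside the window. By Lemma 1, $\|z_n^t-x^*(\sigma^t)\|\le\gamma^nR$ in the window.

The maps $z\mapsto w$ and $(z,w)\mapsto z^+$ satisfy Lemma 3 with $\ell=1.5$ and $\ell=1.2$, respectively. By Lemma 1, $\beta=R/4$ serves for both. Put $\zeta_n:=|z_n|_*+R$. Since $\Lambda\ge10$,
$$|w_n|_*\le1.5\Lambda\zeta_n,\qquad \zeta_{n+1}\le1.2\Lambda(1+1.5\Lambda)\zeta_n+R\le2\Lambda^2\zeta_n .$$
Hence $|z_n|_*\le(200\sqrt r)^nR$.

Choose $n=\lfloor\ln\tau/(2\ln(10^5r))\rfloor$. Because $(200/\gamma)^2\le10^5$, we get $\tau^{-1/4}|z_n|_*\le\gamma^nR$. By (2), the root mean square shift is at most $3.2\gamma^nR$. Removing the floor costs a factor of at most $\gamma^{-1}\le e^{1/8}$, and $3.2e^{1/8}<4$. ■

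In Model II the operator is fixed, so its resolvent can be applied without adding roughness. This leads to the exact base. Define
$$(\lambda,\rho):=\Big(L,\sqrt{\tfrac{\kappa-1}{\kappa+1}}\Big)\ \text{ for general games},\qquad(\lambda,\rho):=\Big(\sqrt{\mu L},\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)\ \text{ for potential games}.\tag{4}$$
In both cases $\rho>0.171$, since $\kappa\ge2$.

**Theorem 2.** Consider Model II with $\kappa\ge2$ and $2\le r<\tau$, for either class of games in (4).

(a) Under Assumptions 1–3, the root mean square shift of any $\tau$ consecutive events is at most
$$\overline\Delta:=170\,R\,\rho^{\ln\tau/\ln(10^4r)} .$$

(b) If $m\ge70\tau/r$, there are a quadratic game in the class, with scalar strategies, and an infinite sequence of one-cluster events, satisfying Assumptions 1–3, whose long-run mean shift is at least
$$\underline\Delta:=\frac R{620}\,\rho^{\ln\tau/\ln b}.$$

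*Proof:* Part (b) is proved in Section 4. For (a), use the Peaceman–Rachford iteration (Lions and Mercier, 1979). Its contraction factors are known (Giselsson, 2017), and we recall the argument.

The resolvent $J:=(I+F/\lambda)^{-1}$ exists and is nonexpansive. Put $C:=2J-I$. For two points $x,\tilde x$, let $p=x-\tilde x$ and $g=(F(x)-F(\tilde x))/\lambda$. Then
$$2\langle p,g\rangle\ge\frac{1-\rho^2}{1+\rho^2}\big(\|p\|^2+\|g\|^2\big).\tag{5}$$
For general games, the fraction equals $1/\kappa$, and (5) follows from $\langle p,g\rangle\ge\|p\|^2/\kappa$ and $\|g\|\le\|p\|$. For potential games, (5) is the inequality $(\mu+L)\langle p,\lambda g\rangle\ge\mu L\|p\|^2+\|\lambda g\|^2$, valid for $\mu$-strongly convex functions with $L$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.12). Rearranged, (5) says $\|p-g\|\le\rho\|p+g\|$. So $C$ is $\rho$-Lipschitz.

The reflection $N^\sigma:=2P_{\Omega^\sigma}-I$ is nonexpansive, acts blockwise and fixes $0$. For $x=x^*(\sigma)$, put $u=x+F(x)/\lambda$ and $v=x-F(x)/\lambda$. By (1), $P_{\Omega^\sigma}[v]=x$. Therefore
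$$x=J(u),\qquad v=C(u),\qquad u=N^\sigma(v).\tag{6}$$
Thus $u$ is the fixed point of the $\rho$-Lipschitz map $\Phi^\sigma:=N^\sigma\circ C$.

The point $J(0)$ is the zero of the $(\lambda+\mu)$-strongly monotone map $\lambda I+F$. Hence
$$\|\Phi^\sigma(0)\|\le2\|J(0)\|\le\frac{2\mu R}{\lambda+\mu}\le\min\{1,\,2(1-\rho)\}\,R .$$
The last step holds because $2\mu/(\lambda+\mu)$ equals $1-\rho^2$ for general games and $1-\rho$ for potential games. It follows that $\|u\|\le2R$.

Let $z_n^t$ be the $n$-th iterate of $\Phi^{\sigma^t}$ from $0$, set to zero outside the window. It lies within $2R\rho^n$ of the fixed point $u^t$. Lemma 3, with $\ell=\rho$ and $\beta=R$, gives
$$|z_n|_*\le\sqrt2R\Lambda\sum_{j<n}(\rho\Lambda)^j\le\frac{\sqrt2R}{\rho-1/\Lambda}(\rho\Lambda)^n\le20R(\rho\Lambda)^n .$$
Take $n=\lfloor\ln\tau/\ln(10^4r)\rfloor$, so that $\Lambda^n\le\tau^{1/4}$. Since $J$ is nonexpansive, $\delta_t\le\|u^t-u^{t-1}\|$. By (2), the root mean square shift is at most $28R\rho^n$. Removing the floor gives the claim, as $28/\rho<170$. ■

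**Theorem 3.** In either model, let $\overline\Delta$ and $\underline\Delta$ be as in the corresponding theorem.

(a) Under Assumptions 1–4, Algorithm 1 satisfies
$$\limsup_{K\to\infty}\frac1K\sum_{k=0}^K\mathbb E[e_k]\le\frac{3\kappa^2D}{p_u}\,(p_a+p_d)\,\overline\Delta .$$

(b) If $m\ge70\tau/r$, the events of the example in Theorem 1(b) or 2(b) can be timed so that every algorithm that pauses during events satisfies
$$\liminf_{K\to\infty}\frac1K\sum_{k=0}^K\mathbb E[e_k]\ge\frac12\min\{p_a,p_d\}\,\underline\Delta .$$
This includes randomized and centralized algorithms that know all cost functions.

*Proof:* Part (b) is proved in Section 4. For (a), let $d_k$ be the shift at stage $k$, which is zero if no event occurs. Let $U_k$ count the update stages up to $k$.

The distance from $z$ to the NE bounds $e_k$ and is initially at most $R$. It grows by at most $d_k$ at an event. At every $D$-th update stage it contracts by $\gamma_0:=\sqrt{1-\kappa^{-2}}$, which is a Lipschitz constant of $I-(\mu/L^2)F^\sigma$. With $d_0:=R$, this gives
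$$e_k\le\gamma_0^{-1}\sum_{l=0}^k\gamma_0^{(U_k-U_l)/D}d_l .$$
Since $d_l$ is independent of $U_k-U_l$,
$$\mathbb E[e_k]\le\gamma_0^{-1}\sum_{l=0}^k\gamma_1^{k-l}\,\mathbb E[d_l],\qquad 1-\gamma_1:=p_u\big(1-\gamma_0^{1/D}\big)\ge\frac{p_u}{2\kappa^2D}.$$
Splitting the events into groups of $\tau$ gives $\sum_{l=1}^K\mathbb E[d_l]\le(p_a+p_d)K\overline\Delta+2R\tau$. Sum over $k$ and use $2/\gamma_0<3$. ■

*Remark 1.* Fix $\kappa$, let $m\ge70\tau/r$, and let $\Delta$ be the worst long-run mean shift under Assumptions 1–3. In both models, $\Delta/R\to0$ if and only if $\log_r\tau\to\infty$. In Model II, if also $r\to\infty$, then $\Delta/R=\rho^{(1+o(1))\log_r\tau}$. In a potential game with entries only, the potential telescopes and the sum of squared shifts stays bounded. Theorem 2(b) shows that with exits and returns, its sum over $\tau$ events can grow as a power of $\tau$ whenever $b\rho^2>1$.

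*Remark 2.* In Theorem 1(b), take $m\ge105$, $r=2$ and $\tau=\lfloor m/35\rfloor$. The events are then spread as evenly as possible, up to a constant factor. The mean shift is still at least
$$\frac{M}{51\mu}\,m^{1/2-3.2/\kappa}.$$
So for $\kappa\ge\ln m$, the charge of Sun et al. (2026) can be lowered from order $mM/\mu$ to order $\sqrt mM/\mu$ and no further, even on average. For fixed $\kappa$ and the same $r,\tau$, Theorem 1(a) lowers the exponent of $m$ to $\frac12-\Theta(1/\kappa)$.

## 4. EXAMPLES

The lower bounds come from games whose equilibria are known in closed form. Many source clusters generate a signal, which travels down a tree and loses a factor $\rho$ per level. Each node steers the whole signal to one child by a sign pattern, so a cluster needs to change only while its node is being visited. The steering applies a Hadamard transform to the sign pattern, as in the algorithm of Bernstein and Vazirani (1997).

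**Lemma 4.** Let $0<\rho<1$, $2\le r<\tau$ and $d\ge32\tau/r$. The set $[d]$ can be partitioned into *source*, *switch* and *output* coordinates, with $d_*\ge d/2$ sources, so that the following holds. Let $a$ be the normalized indicator vector of the sources. There are a $d\times d$ matrix $Q$ and a periodic sequence of diagonal sign matrices $S$, starting at $I$, such that:

(i) $\|Q\|=1$, $Q^\top a=\rho a$, and $Q_{ii}=0$ at every switch coordinate $i$.

(ii) Each step flips the sign of one switch coordinate, and no sign flips more than $r$ times in $\tau$ consecutive steps.

(iii) In at least half of the steps of each period, an output coordinate of the solution of
$$y=\rho SQy+a\tag{7}$$
changes by at least $2\rho^{2+\log_b\tau}/(1-\rho^2)$.

*Proof:* *The tree.* Let $\tau'<2\tau$ be the least power of two with $\tau'\ge\tau$, and let $n:=\lceil\log_b\tau\rceil\ge2$. Then $\tau'=b_0b^{n-1}$ for a power of two $b_0\in[2,b]$. Take a tree with all leaves at depth $n-1$. Its root $o$ has $b_0$ children, and every other internal node has $b$ children. It has $\tau'/b$ leaves and at most $2\tau'/b$ non-root nodes.

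An internal node owns one switch coordinate per child. A leaf owns one switch coordinate and one output coordinate. This uses at most $4\tau'/b<16\tau/r\le d/2$ coordinates, and the rest are sources.

*The matrix.* For a node $w$, let $a_w$ be the normalized indicator of its switch coordinates. For a leaf $w$, let $c_w$ be the unit vector of its output coordinate. For an internal node $w$ with children $w1,w2,\dots$, place the Sylvester–Hadamard matrix of the appropriate order on its coordinates. Let $h_{w,1},h_{w,2},\dots$ be the normalized columns, with $h_{w,1}=a_w$. With $\nu:=\sqrt{1-\rho^2}$, set
$$Q:=(\rho a+\nu a_o)a^\top+\sum_{w\text{ internal}}\sum_l a_{wl}\,h_{w,l}^\top+\sum_{w\text{ leaf}}c_w(\nu a_w+\rho c_w)^\top .$$
The left vectors of these rank-one terms are orthonormal, and so are the right vectors. Hence $\|Q\|=1$. The rest of (i) is read off from the formula.

*The solution.* Say that $w$ *points to* $wl$ if $Sa_w=h_{w,l}$. Suppose that every internal node points to a child. Let $o=w_0,\dots,w_{n-1}$ be the resulting path, and let $s$ be the sign at the switch coordinate of its leaf. Substitution shows that (7) is solved by
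$$y=\frac a{\nu^2}+\sum_{j=0}^{n-1}\frac{\rho^{j+1}}\nu Sa_{w_j}+\frac{s\rho^{n+1}}{\nu^2}c_{w_{n-1}} .$$
The solution is unique because $\|\rho SQ\|<1$. Flipping $s$ changes an output coordinate by $2\rho^{n+1}/\nu^2$, and $n+1\le2+\log_b\tau$.

*The schedule.* At $S=I$, every internal node points to its first child. To visit a leaf, flip its sign $b$ times. To visit an internal node, do the following for each child in turn:

1. Visit the child.
2. Make the node point to the cyclically next child, flipping one sign at a time.

One period is a visit to the root, and it restores $S=I$. Each sign flips at most $b\le r$ times per period. A period contains $\tau'\ge\tau$ leaf flips, which gives (ii).

Distinct Hadamard columns differ in half of their entries. So the other flips number at most $(b/2)(2\tau'/b)=\tau'$ per period. During a leaf flip, every internal node points to a child and the path ends at that leaf. This gives (iii). ■

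With scalar strategies, every affine map is the pseudo gradient of a quadratic game, so it suffices to specify gradients. In both examples, $\Omega_i=\mathbb R$.

*Proof of Theorem 1(b):* Apply Lemma 4 with $d=m$ and $\rho=(\kappa-1)/(\kappa+1)\ge1/3$. Put $\omega=(L+\mu)/2$. Each coordinate is a cluster with one permanent player and at most one newcomer at a time. The gradients are as follows.

| Player in cluster $i$ | $\nabla_if_{ij}(x)$ |
|---|---|
| permanent player | $\omega(x-\rho Qx)_i$ |
| newcomer to a source cluster | $\omega(x-\rho Qx)_i-M$ |
| newcomer to a switch cluster | $\omega(x+3\rho Qx)_i$ |

By (i), each cost is strongly convex in the player's own strategy. The baseline NE is $0$, and Assumption 2 holds.

Let $S_{ii}=-1$ exactly when switch cluster $i$ has a newcomer. For every combination of compositions, the linear part of $F^\sigma$ is $\omega(I-\rho SQ)$. Since $\omega(1-\rho)=\mu$ and $\omega(1+\rho)=L$, Assumption 1 holds.

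First, newcomers join the source clusters one by one and stay forever. Then newcomers join and leave the switch clusters according to the schedule. Assumption 3 follows from (ii). During the schedule,
$$F^\sigma(x)=\omega(x-\rho SQx)-\tfrac12M\sqrt{d_*}\,a,\qquad x^*=\frac{M\sqrt{d_*}}{2\omega}\,y .$$
By (iii), at least half of the events of each period move the NE strategy of an output cluster by at least
$$\frac{M\sqrt{d_*}}{\mu(1+\rho)}\,\rho^{2+\log_b\tau}\ge\frac R{18\sqrt2}\,\rho^{\log_b\tau}.$$
The claim follows from $36\sqrt2<51$ and $\ln(1/\rho)\le2.2/\kappa$, which holds for $\kappa\ge2$. ■

Link each newcomer to its representative, take any connected inter-cluster graph, and use doubly stochastic weights. This example then satisfies Assumptions 1–7 of Sun et al. (2026), with $\bar A=\bar D=c=1$.

*Proof of Theorem 2(b):* Take $(\lambda,\rho)$ from (4) and apply Lemma 4 with $d=\lfloor m/2\rfloor$, so that $d_*\ge m/5$. To each coordinate $i$ assign two one-player clusters $i^+$ and $i^-$. If $m$ is odd, the last cluster has gradient $\mu x_m$ and is always absent.

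When $S_{ii}=1$, only $i^+$ is present, and when $S_{ii}=-1$, only $i^-$ is present. A flip consists of a departure followed by an arrival, so (ii) gives Assumption 3. In the orthogonal coordinates $x'=(x^++x^-)/\sqrt2$ and $x''=(x^+-x^-)/\sqrt2$, the reflection in (6) is
$$N^\sigma(x',x'')=(Sx'',Sx').$$

Let $\epsilon=1$ for potential games and $\epsilon=-1$ for general games. With $\theta:=M\sqrt{2d_*}/\lambda$, define
$$G(x',x''):=\rho\,(\epsilon Q^\top x'',\,Qx'),\qquad F(x):=\lambda\big[(I-G)(I+G)^{-1}x-\theta\,(0,a)\big].$$
Then $|F_i(0)|$ equals $M$ on the source clusters and $0$ elsewhere, which is Assumption 2. Since $\|G\|=\rho$, Assumption 1 holds in both cases:

- If $\epsilon=1$, then $G$ is symmetric. The linear part of $F$ is symmetric, with spectrum in $\lambda[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]=[\mu,L]$.
- If $\epsilon=-1$, then $G$ is skew-symmetric. The linear part of $F$ is $L$ times an orthogonal matrix, and its symmetric part is at least $L\frac{1-\rho^2}{1+\rho^2}I=\mu I$.

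Let $u$ and $v$ be as in (6). The definition of $F$ gives $v=G(u+\theta(0,a))+\theta(0,a)$. Hence $u=N^\sigma(v)$ splits into
$$u'=\rho SQu'+\theta a,\qquad u''=\epsilon\rho SQ^\top(u''+\theta a).$$
The first equation gives $u'=\theta y$. Since $Q^\top a=\rho a$ and $Sa=a$, the unique solution of the second is a multiple of $a$.

Now $x'=(u'+v')/2=(u'+Su'')/2$. At an output coordinate, $x_i^-=0$ and $u_i''=0$, so $x_i^+=\theta y_i/\sqrt2$. In both cases of (4), $\lambda(1-\rho^2)\le4\mu$. By (iii), at least half of the flips of each period move an output cluster by at least
$$\frac{2M\sqrt{d_*}}{\lambda(1-\rho^2)}\,\rho^{2+\log_b\tau}\ge\frac{R\rho^2}{2\sqrt5}\,\rho^{\log_b\tau}.$$
Each flip takes two events. By the triangle inequality, the mean shift is at least a quarter of this amount. Finally, $8\sqrt5/\rho^2<620$. ■

*Proof of Theorem 3(b):* Execute each scheduled event at the next stage of the required type. The expected number of events in $K$ stages is then at least $K\min\{p_a,p_d\}$.

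In both examples, the bound $\underline\Delta$ was obtained from output clusters that are always present and never change. Let $\hat d_k$ be the shift of their NE strategies at stage $k$. Their representatives keep their strategies during an event, so $e_{k-1}+e_k\ge\hat d_k$. Summing over complete periods gives
$$2\sum_{k=0}^K\mathbb E[e_k]\ge K\min\{p_a,p_d\}\,\underline\Delta-O(1),$$
where the last term is independent of $K$. ■

*Remark 3.* Theorem 1(a) fails if Assumption 1 is required only for the compositions that occur. Take $\omega$ and $\rho$ as in the proof of Theorem 1(b), let $m$ be even, and give every permanent player the gradient $\omega x_i$. Half of the clusters act as sources, with normalized indicator $a$, and receive lasting newcomers with gradient $\omega x_i-M$. Newcomers with gradient $\omega(x_i-2\rho a^\top x)$ then visit the other clusters cyclically, one at a time. Every game that occurs is $\mu$-strongly monotone and $L$-Lipschitz, and Assumption 3 holds with $r=2$ and $\tau=m$. Yet each of these arrivals and departures shifts the NE by $\rho R/(\sqrt2(\kappa+1))$, however large $m$ is.

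## 5. CONCLUSION

Under Assumptions 1–3 and with at least $70\tau/r$ clusters, the worst average shift of the NE decays geometrically in $\log_r\tau$. When players join fixed clusters, the decay rate is of order $1/\kappa$. When whole clusters join, the base tends to the Peaceman–Rachford factor as $r$ grows.

Three questions are left open here. The exact base in Model I is not determined. For fixed $r$, the exponents in Theorem 2 agree only up to a constant factor. Even when $p_a=p_d$, the prefactors of the tracking bounds differ by order $\kappa^2D/p_u$, and closing this gap would require an analysis of computation and communication as well as drift.
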